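\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}
\newcommand{\E}{\mathbb E}
\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Pois}{\operatorname{Pois}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\cP}{\mathcal P}
\newcommand{\cM}{\mathcal M}
\newcommand{\cF}{\mathcal F}
\newcommand{\sT}{\mathsf T}
\newcommand{\bmu}{\boldsymbol\mu}
\newcommand{\bzeta}{\boldsymbol\zeta}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
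\title{A short proof of the M\'ezard--Parisi formula}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the M\'ezard--Parisi formula for the free energy of random $K$-sat and of the diluted $K$-spin model with even $K$, at positive temperature. The formula was recently proved by Panchenko and, for even $K$, by OpenAI. Its difficult half, the lower bound, is obtained here for every permutation-invariant law of clauses on Ising spins with a finite first moment. The proof iterates one operation, Gaussian localization with a fractional exponent, on the measures produced by the Aizenman--Sims--Starr scheme. It does not use the Ghirlanda--Guerra identities, ultrametricity or multioverlaps.
\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}

M\'ezard and Parisi \cite{MP} extended the replica symmetry breaking picture of the Sherrington--Kirkpatrick model to spin glasses in which a spin takes part in a bounded number of interactions on average. Their order parameter is a tower of distributions: a law of magnetizations, a law of such laws, and so on. The resulting functional was shown to bound the free energy from above by Franz and Leone \cite{FL} and, at arbitrary depth, by Panchenko and Talagrand \cite{PT}, who adapted Guerra's interpolation \cite{Guerra}.

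The natural route to the opposite bound is the cavity computation of Aizenman, Sims and Starr \cite{ASS}. It expresses the increment of the free energy through the joint law of a few spins under the Gibbs measure. One then has to explain why this law may be replaced by one in which the sites are independent at every level of a hierarchy. Panchenko \cite{finiteRSB} established such a structure for perturbed models whose overlap takes finitely many values.

The general case was settled in 2026. Panchenko \cite{PanMP}, with the supplement \cite{PanNote}, starts from ultrametricity \cite{Ultra} and hierarchical exchangeability, and uses a diluted REM perturbation to control the multioverlaps by induction on the number of replicas. The proof of OpenAI \cite{OAI} does not need ultrametricity. It couples the model to an auxiliary hierarchy, expands over trees of replicas, and shows that multioverlaps concentrate on average over the branching depths. More recently, Panchenko \cite{PanFdS} derived the M\'ezard--Parisi ansatz from the Franz--De Sanctis identities, which gives a more direct route to the formula. That argument applies ultrametricity, synchronization and hierarchical exchangeability recursively, treating the fields of clusters as new spins.

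In this paper we prove the formula without describing the Gibbs measure. The cavity computation compares two reweightings of one measure, and after averaging over the system size their normalized versions have the same law. Any bounded functional of the normalized measure can therefore be added to both terms of the comparison at no cost. We use this freedom to build the hierarchy one level at a time, with exponents $\kappa,\kappa^2,\ldots$ chosen in advance. The independence of sites at each level comes from one computation for the heat equation. Apart from this computation, the proof uses Jensen's inequality, weak compactness, de Finetti's theorem and the recursive formula for Ruelle cascades. No replicas appear in the proof of the lower bound. On the other hand, we do not recover the structural theorems of \cite{PanMP,PanFdS}.

\paragraph{Some related work.}
The closest earlier arguments are \cite{PanFdS}, which also iterates the passage from a spin space to the space of probability measures on it, and \cite{OAI}, which also imposes an auxiliary hierarchy and records a site by its successive conditional laws. The equality in law mentioned above is a weak form of stochastic stability \cite{AC} and of the invariance of spin distributions in \cite{Spins}. Diluted Potts models are treated in \cite{Potts}.

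That a few observations decorrelate the remaining spins is the content of the pinning lemma \cite{Montanari}, which was applied to diluted Gibbs measures in \cite{CP}. Its Gaussian version is due to Eldan \cite{Eldan}; see also \cite{EM}. Our Lemma \ref{lem:localization} is that version with the partition function raised to a power $\kappa<1$. Its proof is the martingale computation familiar from the Parisi equation \cite{AuC}, combined with a comparison between a Hessian and a covariance that is also used in \cite{AL}. For fully connected models, Gaussian hierarchical fields have been used to obtain overlap concentration directly; see \cite{CCM} and the references there.

\section{Models and main result}\label{sec:models}

\subsection{The diluted models}
Let $K\ge2$ and $\lambda>0$, and write $\|\cdot\|$ for the supremum norm. A \emph{clause} is a random function $\theta:\{-1,+1\}^K\to\R$. We assume throughout that
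\begin{equation}\label{eq:assumption}
 \text{the law of $\theta$ is invariant under permutations of its arguments, and }\ \E\|\theta\|<\infty.
\end{equation}
Take $M\sim\Pois(\lambda N)$, copies $\theta_c$ of $\theta$, and uniform indices $i_{c,l}\in\{1,\ldots,N\}$, all independent. The Hamiltonian, partition function and free energy are
\[
 H_N(\sigma)=\sum_{c\le M}\theta_c(\sigma_{i_{c,1}},\ldots,\sigma_{i_{c,K}}),\qquad
 Z_N=\sum_{\sigma\in\{-1,+1\}^N}e^{H_N(\sigma)},\qquad
 F_N=\frac1N\E\log Z_N.
\]
Since $|F_N-\log2|\le\lambda\E\|\theta\|$, the number $F_*=\liminf_NF_N$ is finite. For $\beta>0$, the diluted $K$-spin model and random $K$-sat correspond to
\begin{equation}\label{eq:examples}
 \theta(\sigma)=\beta J\sigma_1\cdots\sigma_K
 \qquad\text{and}\qquad
 \theta(\sigma)=-\beta\prod_{l\le K}\frac{1+J_l\sigma_l}2,
\end{equation}
where $J$ is a standard Gaussian or a symmetric sign and the $J_l$ are independent symmetric signs. A clause is extended to $x\in[-1,1]^K$ by letting $e^{\theta(x)}$ be the expectation of $e^{\theta(\sigma)}$ over independent spins with means $x_1,\ldots,x_K$.

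\subsection{The M\'ezard--Parisi formula}
Given $r\ge1$ and $0<\zeta_0<\cdots<\zeta_{r-1}<1$, let $(V_\alpha)_{\alpha\in\N^r}$ be the weights of the Ruelle probability cascade, and let $\alpha|l$ be the ancestor of the leaf $\alpha$ at depth $l$. We need one property of these weights \cite[Theorem 2.9]{SKbook}. Attach i.i.d.\ variables $U$ to the nonroot vertices, independently of the weights. If $X_r$ is a bounded measurable function of $r$ such variables and $\E_{l+1}$ integrates the $(l+1)$st of them, then
\begin{equation}\label{eq:RPC}
 \E\log\sum_\alpha V_\alpha e^{X_r(U_{\alpha|1},\ldots,U_{\alpha|r})}=X_0,
 \qquad\text{where}\quad X_l=\frac1{\zeta_l}\log\E_{l+1}e^{\zeta_lX_{l+1}}.
\end{equation}

A \emph{trial} is a triple $(r,\bzeta,h)$ with $h:[0,1]^r\to[-1,1]$ measurable. Give each pair $(c,l)$ its own tree of independent uniform variables $U^{c,l}$, and put $m_\alpha^{c,l}=h(U^{c,l}_{\alpha|1},\ldots,U^{c,l}_{\alpha|r})$. With independent $N_1\sim\Pois(\lambda K)$, $N_2\sim\Pois(\lambda(K-1))$ and clauses $\theta_{1,c},\theta_{2,c}$, set
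\[
 Y_\alpha(\varsigma)=\sum_{c\le N_1}\theta_{1,c}(m_\alpha^{c,1},\ldots,m_\alpha^{c,K-1},\varsigma),\qquad
 Y'_\alpha=\sum_{c\le N_2}\theta_{2,c}(m_\alpha^{c,1},\ldots,m_\alpha^{c,K}).
\]
The M\'ezard--Parisi functional of the trial is
\begin{equation}\label{eq:functional}
 \cP(r,\bzeta,h)=\E\log\sum_\alpha V_\alpha\sum_{\varsigma=\pm1}e^{Y_\alpha(\varsigma)}
 -\E\log\sum_\alpha V_\alpha e^{Y'_\alpha}.
\end{equation}
The customary term $\log2$ is included here, because we sum over $\varsigma$ instead of averaging.

\begin{theorem}[M\'ezard--Parisi formula]\label{thm:MP}
For every clause law satisfying \eqref{eq:assumption},
\begin{equation}\label{eq:lower}
 \liminf_{N\to\infty}F_N\ge\inf_{r,\bzeta,h}\cP(r,\bzeta,h).
\end{equation}
For the diluted $K$-spin model with even $K$, and for random $K$-sat with any $K\ge2$,
\begin{equation}\label{eq:formula}
 \lim_{N\to\infty}F_N=\inf_{r,\bzeta,h}\cP(r,\bzeta,h).
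\end{equation}
\end{theorem}

This is Theorem 2.1 of \cite{PanMP}, with a first moment in place of the exponential moments assumed there. First moments also suffice in \cite{OAI}.

\paragraph{The upper bound.}
For the models in \eqref{eq:formula}, it is known that
\begin{equation}\label{eq:upper}
 F_N\le\cP(r,\bzeta,h)\qquad\text{for every $N$ and every trial.}
\end{equation}
See \cite{FL,PT}, and \cite[Section 6.5]{Talagrand} for the treatment of odd $K$ in $K$-sat. The standard proof is recalled in Appendix \ref{app:upper}. Our task is therefore \eqref{eq:lower}.

\subsection{Two recursions}\label{sec:recursions}
For a compact metric space $S$, let $\cM(S)$ be the compact metrizable space of probability measures on $S$ with the weak topology. Put
\[
 S_0=\{-1,+1\},\qquad S_{j+1}=\cM(S_j).
\]
For a finite nonzero measure $Q$ we write $Q(g)=\int g\,dQ$, $|Q|=Q(1)$ and $\bar Q=Q/|Q|$.

Sites will be indexed by $\Z$. Those in $\Z_-=\{0,-1,\ldots\}$ are called \emph{input sites}, and those in $\N=\{1,2,\ldots\}$ are called \emph{test sites}. Functions on $S^{\Z_-}$ or $S^\N$ are also regarded as functions on $S^\Z$. Identify the pairs $(c,l)$ with distinct input sites, and define two random elements of $C(S_0^{\Z_-})$ by
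\begin{equation}\label{eq:ab}
 a(x)=\log\sum_{\varsigma=\pm1}\exp\sum_{c\le N_1}\theta_{1,c}(x_{c,1},\ldots,x_{c,K-1},\varsigma),\qquad
 b(x)=\sum_{c\le N_2}\theta_{2,c}(x_{c,1},\ldots,x_{c,K}).
\end{equation}
By \eqref{eq:assumption}, $\E\|a\|+\E\|b\|<\infty$.

For $\bmu=(\mu_i)_{i\le0}\in\cM(S)^{\Z_-}$, let $\bmu^\otimes=\bigotimes_{i\le0}\mu_i$. For $\zeta>0$, the formula
\[
 \sT_\zeta f(\bmu)=\frac1\zeta\log\bmu^\otimes(e^{\zeta f})
\]
defines a map from $C(S^{\Z_-})$ to $C(\cM(S)^{\Z_-})$ that fixes $0$ and is $1$-Lipschitz in the supremum norm. Fix $\kappa\in(0,1)$; it will tend to $1$ only at the end of the proof. For $f\in C(S_0^{\Z_-})$, define $f_j^\pm\in C(S_j^{\Z_-})$ by
\begin{equation}\label{eq:recursions}
 f_0^\pm=f,\qquad f_{j+1}^+=\sT_{\kappa^j}f_j^+,\qquad f_{j+1}^-=\sT_{\kappa^{j+1}}f_j^-.
\end{equation}
The first recursion computes the functional \eqref{eq:functional}, and the second stays close to it at every depth.

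\begin{lemma}\label{lem:recursions}
\begin{enumerate}
\item[(a)] For all $j$, we have $\|f_j^\pm\|\le\|f\|$ and $\|f_j^+-f_j^-\|\le2(1-\kappa)\|f\|$.
\item[(b)] For $r\ge1$ and $\pi\in S_{r+1}$, there is a trial with $\zeta_l=\kappa^{r-l}$ such that
\[
 \cP(r,\bzeta,h)=\E a_{r+1}^+(\pi,\pi,\ldots)-\E b_{r+1}^+(\pi,\pi,\ldots).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The first bound follows from the properties of $\sT_\zeta$. The identity $\kappa\sT_{\kappa\zeta}g=\sT_\zeta(\kappa g)$ gives $\kappa f_j^-=(\kappa f)_j^+$ by induction. Hence
\[
 \|f_j^--f_j^+\|\le(1-\kappa)\|f_j^-\|+\|(\kappa f)_j^+-f_j^+\|\le2(1-\kappa)\|f\|.
\]

(b) Identify $S_1$ with $[-1,1]$ through the mean. Different clauses in \eqref{eq:ab} use disjoint sites, so $a_1^+$ and $b_1^+$ are given by \eqref{eq:ab} with the extended clauses. There are Borel maps $\Theta_j:S_{j+1}\times[0,1]\to S_j$ such that $\Theta_j(\mu,U)$ has law $\mu$ when $U$ is uniform \cite[Lemma 3.22]{Kallenberg}. Put
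\[
 \pi_0=\pi,\qquad \pi_l=\Theta_{r+1-l}(\pi_{l-1},U_l),\qquad h(U_1,\ldots,U_r)=\pi_r\in S_1,
\]
and let $(\pi_l^i)_{l\le r}$ be an independent copy of this chain for each input site $i$. Condition on $a$ and apply \eqref{eq:RPC} with $X_r=a_1^+((\pi_r^i)_i)$. By downward induction, $X_l=a_{r+1-l}^+((\pi_l^i)_i)$. Thus the first term of \eqref{eq:functional} is $\E a_{r+1}^+(\pi,\pi,\ldots)$. The second term is computed in the same way.
\end{proof}

\section{The cavity lower bound}\label{sec:cavity}

\subsection{Balanced systems}
The following definition lists what we retain from the cavity computation. One should think of $G$ as a Gibbs measure, and of $A$ and $B$ as its unnormalized reweightings by a new spin and by new clauses, observed at the test sites.

\begin{definition}\label{def:system}
A \emph{balanced system of depth $j$} is a random tuple $(a,b,G,A,B)$, where $(a,b)$ is distributed as in \eqref{eq:ab}, $G$ is a probability measure on $S_j^\Z$, and $A,B$ are finite measures on $S_j^\N$, with the following properties.
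\begin{enumerate}
\item[\textup{(S1)}] $G$ is independent of $(a,b)$, and its law is invariant under finite permutations of $\Z$. The law of the whole tuple is invariant under finite permutations of $\N$, applied simultaneously to $G$, $A$ and $B$.
\item[\textup{(S2)}] Almost surely, for every continuous $g\ge0$ on $S_j^\N$,
\[
 G\bigl(ge^{\kappa^ja_j^-}\bigr)\le A(g)\le G\bigl(ge^{\kappa^ja_j^+}\bigr),\qquad
 G\bigl(ge^{\kappa^jb_j^-}\bigr)\le B(g)\le G\bigl(ge^{\kappa^jb_j^+}\bigr).
\]
\item[\textup{(S3)}] The random probability measures $\bar A$ and $\bar B$ have the same law.
\end{enumerate}
The \emph{value} of the system is $\kappa^{-j}\E\log(|A|/|B|)$.
\end{definition}

The value is finite, because (S2) with $g=1$ gives
\begin{equation}\label{eq:mass}
 \bigl|\log|A|\bigr|\le\|a\|,\qquad\bigl|\log|B|\bigr|\le\|b\|.
\end{equation}
The lower bound will follow from two statements.

\begin{proposition}[Cavity computation]\label{prop:start}
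There is a balanced system of depth $0$ with value $F_*$.
\end{proposition}

\begin{proposition}[Adding a level]\label{prop:step}
For every balanced system of depth $j$, there is a balanced system of depth $j+1$ with the same value.
\end{proposition}

Both systems will be obtained as limits, by means of the next lemma.

\begin{lemma}[Passing to the limit]\label{lem:limit}
Fix $j$, and suppose that the tuples $(a,b,G_n,A_n,B_n)$ satisfy \textup{(S1)} and \eqref{eq:mass}. Suppose also that, as $n\to\infty$,
\begin{enumerate}
\item[(i)] for each $g$, the inequalities \textup{(S2)} hold up to errors that tend to zero in probability;
\item[(ii)] $\E\Psi(\bar A_n)-\E\Psi(\bar B_n)\to0$ for every continuous function $\Psi$ of the marginal on finitely many sites;
\item[(iii)] $\kappa^{-j}\E\log(|A_n|/|B_n|)$ converges.
\end{enumerate}
Then the limit in \textup{(iii)} is the value of a balanced system of depth $j$.
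\end{lemma}
\begin{proof}
The pair $(a,b)$ has a fixed law on a separable Banach space, and measures of bounded mass on a compact metric space form a weakly compact set. By \eqref{eq:mass}, the tuples are tight. Take a subsequential limit in law. It inherits (S1) and \eqref{eq:mass}. Each term in (S2) is a continuous function of the tuple, so the limit satisfies (S2) almost surely for a countable dense set of $g\ge0$, and hence for all of them. The limiting masses are positive, so the normalized measures also converge in law. The functions $\Psi$ in (ii) determine laws on $\cM(S_j^\N)$ by the Stone--Weierstrass theorem, which gives (S3). Finally, \eqref{eq:mass} makes $\log(|A_n|/|B_n|)$ uniformly integrable.
\end{proof}

\subsection{The Aizenman--Sims--Starr scheme}

\begin{proof}[Proof of Proposition \ref{prop:start}]
Put $q_N=(N/(N+1))^{K-1}$, and sort the clauses of $H_{N+1}$ according to whether zero, one, or more of their indices equal $N+1$. The three groups are independent, and their sizes are Poisson with means $\lambda Nq_N$, $\lambda Kq_N$ and $O(1/N)$. Let $H_N'$ be the Hamiltonian on $N$ spins formed by the first group. By \eqref{eq:assumption}, we may assume that $\sigma_{N+1}$ is the last argument of each clause in the second group. Also, $H_N$ is distributed as $H_N'$ plus an independent Poisson number of clauses with mean $\lambda N(1-q_N)=\lambda(K-1)+O(1/N)$.

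Let $(I_i)_{i\in\Z}$ be i.i.d.\ and uniform on $\{1,\ldots,N\}$, with $H_N'$, $I$ and $(a,b)$ independent. Given $H_N'$ and $I$, let $G_N$ be the law of $x=(\sigma_{I_i})_{i\in\Z}$ under the Gibbs measure of $H_N'$. Define
\[
 A_N(g)=G_N(ge^a),\qquad B_N(g)=G_N(ge^b).
\]
This tuple satisfies (S1) and (S2) at depth $0$. By the previous paragraph, the Hamiltonians
\begin{equation}\label{eq:coupled}
 H_N'(\sigma)+\sum_{c\le N_1}\theta_{1,c}(x_{c,1},\ldots,x_{c,K-1},\sigma_{N+1})
 \qquad\text{and}\qquad H_N'(\sigma)+b(x)
\end{equation}
can be coupled with $H_{N+1}$ and $H_N$, respectively, so that each differs from its partner by a Poisson number of clauses with mean $O(1/N)$. These couplings do not involve $(I_i)_{i\ge1}$. The partition functions of \eqref{eq:coupled} have ratio $|A_N|/|B_N|$, and one clause changes a log partition function by at most its norm. Therefore
\begin{equation}\label{eq:increment}
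 \E\log(|A_N|/|B_N|)=\E\log Z_{N+1}-\E\log Z_N+O(1/N).
\end{equation}

Let $\Gamma_N$ be the random law of $(\sigma_{I_i})_{i\ge1}$ under the Gibbs measure of $H_N$, and let $\Psi$ be a continuous function of the marginal on the first $k$ sites. The coupled Hamiltonians coincide with probability $1-O(1/N)$. Moreover, $k$ uniform indices in $\{1,\ldots,N+1\}$ avoid $N+1$ with probability $1-O(1/N)$. Hence
\begin{equation}\label{eq:shift}
 \E\Psi(\bar A_N)=\E\Psi(\Gamma_{N+1})+O(1/N),\qquad
 \E\Psi(\bar B_N)=\E\Psi(\Gamma_N)+O(1/N).
\end{equation}

Now choose $N$ uniformly from $\{1,\ldots,n\}$, independently of $(a,b)$. This preserves (S1) and (S2). The difference of the two expressions in \eqref{eq:shift} telescopes, which gives condition (ii) of Lemma \ref{lem:limit}. The right side of \eqref{eq:increment} also telescopes, to $F_{n+1}+o(1)$. Apply the lemma along a subsequence on which $F_{n+1}\to F_*$.
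\end{proof}

\section{Outline of the proof}\label{sec:outline}

It remains to prove Proposition \ref{prop:step} and to use it. If $G$ were a product measure, its reweightings could be computed from its one-site marginals by $\sT_\zeta$. To approach this situation, we apply a Gaussian field to many test sites and reveal a part $z$ of that field. Given $z$, the other sites are almost independent. We then regard $z$ as the new configuration, and the conditional marginals, which lie in $S_{j+1}$, as its spins.

By itself this would only reproduce the original problem with a larger spin space. Progress comes from raising the partition function to the power $\kappa$ before averaging over the field. This multiplies $\log|A|$ by $\kappa$ and adds a function of $\bar A$, whose expectation cancels against the corresponding term for $B$ by (S3). The value is unchanged, while the exponent drops from $\kappa^j$ to $\kappa^{j+1}$.

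The unrevealed part of the field is averaged with the new exponent and the spins with the old one. For this reason we obtain the two bounds in (S2) instead of an identity. By Lemma \ref{lem:recursions}(a), the gap between them does not accumulate with the depth. After $r$ steps the exponent is so small that $\kappa^{-r}\log G(e^{\kappa^rf})$ is almost linear in $G$, and de Finetti's theorem turns the value into an average of M\'ezard--Parisi functionals, up to a small error.

\section{Gaussian localization with a fractional exponent}\label{sec:localization}

The measures in this section are not random. Let $Q$ be a finite nonzero measure on a compact metric space, and let $\Phi$ be a continuous map from that space to $\R^d$. Fix $\tau>0$. Let $W$ be a standard Brownian motion in $\R^d$, and let $\gamma_t$ be the law of $W_t$. For $y\in\R^d$, put
\[
 Z_Q(y)=Q(e^{y\cdot\Phi}),\qquad\langle g\rangle_{Q,y}=\frac{Q(ge^{y\cdot\Phi})}{Z_Q(y)}.
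\]
For $0\le t\le\tau$ and $z\in\R^d$, define, with $y=z+W_{\tau-t}$,
\begin{equation}\label{eq:localization}
 u_Q(t,z)=\E Z_Q(y)^\kappa,\qquad
 Q_{t,z}(g)=\frac{\E Z_Q(y)^\kappa\langle g\rangle_{Q,y}}{u_Q(t,z)},\qquad
 p_{Q,t}(dz)=\frac{u_Q(t,z)}{u_Q(0,0)}\gamma_t(dz).
\end{equation}
Both $Q_{t,z}$ and $p_{Q,t}$ are probability measures, and they depend on $Q$ only through $\bar Q$. Equivalently, give the pair $(W,x)$ the law with density proportional to
\begin{equation}\label{eq:joint}
 Z_Q(W_\tau)^{\kappa-1}e^{W_\tau\cdot\Phi(x)}
\end{equation}
with respect to the product of Wiener measure and $Q$. Then $p_{Q,t}$ is the law of $W_t$, and $Q_{t,z}$ is the conditional law of $x$ given $W_t=z$.

\begin{lemma}[Covariance bound]\label{lem:localization}
With $\|\cdot\|_\HS$ denoting the Hilbert--Schmidt norm,
\[
 \int_0^\tau\!\!\int\bigl\|\Cov_{Q_{t,z}}(\Phi)\bigr\|_\HS^2\,p_{Q,t}(dz)\,dt\le\kappa^{-2}\sup_x|\Phi(x)|^2.
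\]
\end{lemma}
\begin{proof}
Drop the subscript $Q$ and put $v=\log u$. Let $\E^*$ and $\Cov^*$ refer to the law of $y=z+W_{\tau-t}$ reweighted by $Z(y)^\kappa/u(t,z)$, and let $\Cov_y$ refer to $\langle\cdot\rangle_y$. Differentiation in $z$ gives $\nabla v=\kappa\E^*\langle\Phi\rangle_y$ and
\[
 \nabla^2v=\kappa\,\E^*\Cov_y(\Phi)+\kappa^2\Cov^*(\langle\Phi\rangle_y)\succeq\kappa^2\Cov_{Q_{t,z}}(\Phi),
\]
by $\kappa\ge\kappa^2$ and the law of total covariance. If $0\preceq C\preceq D$, then $\tr C^2\le\tr CD\le\tr D^2$. Hence
\begin{equation}\label{eq:hessian}
 \kappa^4\|\Cov_{Q_{t,z}}(\Phi)\|_\HS^2\le\|\nabla^2v\|_\HS^2.
\end{equation}

The function $u$ solves $(\partial_t+\frac12\Delta)u=0$. The operator $L=\partial_t+\frac12\Delta+\nabla v\cdot\nabla$ therefore satisfies $(\partial_t+\frac12\Delta)(uf)=uLf$. Taking $uf=\partial_ku$ shows that $L\partial_kv=0$, and so $L|\nabla v|^2=\|\nabla^2v\|_\HS^2$. Consequently
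\[
 \frac d{dt}\int u|\nabla v|^2\,d\gamma_t=\int u\|\nabla^2v\|_\HS^2\,d\gamma_t.
\]
The differentiation is justified because $u$ grows at most exponentially in $z$ and every spatial derivative of $v$ is bounded. The integral on the left lies between $0$ and $\kappa^2u(0,0)\sup|\Phi|^2$. Integrate over $[0,\tau]$, divide by $u(0,0)$, and use \eqref{eq:hessian}.
\end{proof}

The next lemma describes how the bounds (S2) behave under this construction.

\begin{lemma}[Comparison]\label{lem:comparison}
Let $G$ be a probability measure on $S^\Z$, let $A$ be a finite measure on $S^\N$, and let $\Phi$ depend only on test sites. Suppose that $\psi^\pm\in C(S^{\Z_-})$ satisfy $\|\psi^\pm\|\le D$ and
\[
 G(ge^{\psi^-})\le A(g)\le G(ge^{\psi^+})\qquad\text{for all continuous $g\ge0$ on }S^\N.
\]
Then, for all $t$ and $z$,
\begin{equation}\label{eq:comparison}
 G_{t,z}(e^{\kappa\psi^-})\le\frac{u_A(t,z)}{u_G(t,z)}\le G_{t,z}(e^{\psi^+})^\kappa,
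\end{equation}
and $A_{t,z}(g)\le e^{2D}G_{t,z}(g)$ for all such $g$.
\end{lemma}
\begin{proof}
Take $g=e^{y\cdot\Phi}$ in the hypothesis. By concavity of $s\mapsto s^\kappa$,
\[
 \langle e^{\kappa\psi^-}\rangle_{G,y}\le\langle e^{\psi^-}\rangle_{G,y}^\kappa
 \le\Bigl(\frac{Z_A(y)}{Z_G(y)}\Bigr)^\kappa\le\langle e^{\psi^+}\rangle_{G,y}^\kappa.
\]
Average over $y=z+W_{\tau-t}$ with the weight $Z_G(y)^\kappa/u_G(t,z)$, and use concavity once more on the right. This gives \eqref{eq:comparison}. For the last assertion, write
\[
 A_{t,z}(g)=u_A(t,z)^{-1}\,\E\bigl[Z_A(y)^{\kappa-1}A(ge^{y\cdot\Phi})\bigr].
\]
The three factors exceed their counterparts for $G$ by at most the factors $e^{\kappa D}$, $e^{(1-\kappa)D}$ and $e^D$.
\end{proof}

\section{The induction on the number of levels}\label{sec:induction}

We now prove Proposition \ref{prop:step}. Fix a balanced system $(a,b,G,A,B)$ of depth $j$, and write $S=S_j$. All limits in this section are taken as $n\to\infty$ with this system fixed.

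\subsection{Decoupling the free sites}
Choose $\phi_1,\phi_2,\ldots\in C(S)$ with dense linear span and $\sum_k\|\phi_k\|\le1$. We apply Section \ref{sec:localization} with
\begin{equation}\label{eq:choice}
 \Phi(x)=\bigl(\phi_k(x_i)\bigr)_{1\le i,k\le n},\qquad\tau=n^{-1/2}.
\end{equation}
The total strength $n\tau$ of the field is large, while its strength at any one site is small. The sites outside $\{1,\ldots,n\}$ are called \emph{free}.

Let $t$ be uniform on $[0,\tau]$ and independent of the system. Given $t$ and the system, sample $z$ from $p_{G,t}$, and put $\nu=G_{t,z}$. Expectations and probabilities below include $t$ and $z$. A finite permutation of the free sites does not change $\Phi$, so it commutes with the construction. In particular, the law of $\nu$ is invariant under such permutations, and
\[
 \epsilon_n(k)=\E\Cov_\nu\bigl(\phi_k(x_i),\phi_k(x_{i'})\bigr)^2
\]
is the same for all pairs of distinct free sites $i,i'$.

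\begin{lemma}[Two free sites]\label{lem:pair}
For every $k$, $\epsilon_n(k)\to0$.
\end{lemma}
\begin{proof}
We first apply the field to two free sites as well, and then remove it. Let $\widehat\Phi$ consist of $\Phi$ and the coordinates $\phi_l(x_i)$ with $i\in\{-1,0\}$ and $l\le n$. Define $\widehat\nu$ from $\widehat\Phi$ as $\nu$ was defined from $\Phi$. We have $|\widehat\Phi|^2\le n+2$, and the $n+2$ sites involved play symmetric roles by (S1). For $n\ge k$, Lemma \ref{lem:localization} therefore gives
\begin{equation}\label{eq:hat}
 \E\Cov_{\widehat\nu}\bigl(\phi_k(x_{-1}),\phi_k(x_0)\bigr)^2\le\frac{n+2}{\kappa^2\tau(n+2)(n+1)}\longrightarrow0.
\end{equation}

Fix $G$ and $t$. Let $\widehat P$ be the law \eqref{eq:joint} of $(\widehat W,x)$ for $\widehat\Phi$. Let $P$ be the corresponding law for $\Phi$, with the additional coordinates of $\widehat W$ adjoined as independent Brownian motions. Then $\widehat\nu$ and $\nu$ are the conditional laws of $x$ given $\cF=\sigma(\widehat W_t)$ under $\widehat P$ and $P$. The two terminal fields differ, uniformly in $x$, by at most
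\[
 \xi=\sum_{i\in\{-1,0\}}\sum_{l\le n}\|\phi_l\|\,|\widehat W_\tau^{i,l}|.
\]
By \eqref{eq:joint}, $\rho=d\widehat P/dP$ equals $R/P(R)$ for some $R$ with $e^{-2\xi}\le R\le e^{2\xi}$. The coefficients in $\xi$ have sum at most $2$. Thus, by convexity, with $\eta$ a standard Gaussian,
\[
 P|R-1|\le P(e^{2\xi})-1\le\E e^{4\sqrt\tau|\eta|}-1\longrightarrow0.
\]
It follows that $P|\rho-1|\to0$, uniformly in $G$ and $t$.

If $|Y|\le1$ and $\widehat Y=\widehat P(Y\mid\cF)$, then $P(\rho(Y-\widehat Y)\mid\cF)=0$. Hence
\[
 P\bigl|P(Y\mid\cF)-\widehat Y\bigr|=P\bigl|P\bigl((1-\rho)(Y-\widehat Y)\mid\cF\bigr)\bigr|\le2P|\rho-1|.
\]
Apply this to $\phi_k(x_{-1})$, $\phi_k(x_0)$ and their product. The mean squared conditional covariances under $P$ and $\widehat P$ then differ by $O(P|\rho-1|)$. Averaging over $G$ and $t$ and using \eqref{eq:hat} proves the lemma.
\end{proof}

Let $Q$ be one of $G,A,B$. Denote by $\bmu_Q$ the sequence of one-site marginals of $Q_{t,z}$ at the free sites, with site $n+i$ renamed $i$ for each $i\ge1$. Thus
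\[
 \bmu_G\in S_{j+1}^\Z,\qquad\bmu_A,\bmu_B\in S_{j+1}^\N.
\]
As before, $\bmu_G^\otimes$ is the product of the marginals at the input sites. Pairwise decorrelation has two consequences: the input sites become independent, and the reweightings do not affect the marginals at the free test sites.

\begin{lemma}[Decoupling]\label{lem:decoupling}
The following limits hold in probability.
\begin{enumerate}
\item[(a)] $\nu(f)-\bmu_G^\otimes(f)\to0$ for every $f\in C(S^{\Z_-})$.
\item[(b)] $g(\bmu_A)-g(\bmu_G)\to0$ and $g(\bmu_B)-g(\bmu_G)\to0$ for every $g\in C(S_{j+1}^\N)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $w$ be a possibly random function of $x$ with $|w|\le1$. Suppose that the variables $\chi_i=\Cov_\nu(w,\phi_k(x_i))$ are identically distributed as $i$ ranges over an infinite set of free sites. We claim that
\begin{equation}\label{eq:bessel}
 \E\chi_i^2\le\sqrt{\epsilon_n(k)}.
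\end{equation}
Take $s$ of these sites. Let $\chi\in\R^s$ be the vector of the $\chi_i$, and let $\Sigma$ be the covariance matrix of the $\phi_k(x_i)$ under $\nu$. By the Cauchy--Schwarz inequality,
\[
 |\chi|^2=\Cov_\nu\Bigl(w,\sum_i\chi_i\phi_k(x_i)\Bigr)\le(\chi\cdot\Sigma\chi)^{1/2}\le|\chi|\,\|\Sigma\|_\HS^{1/2}.
\]
Thus $s\E\chi_i^2\le\E\|\Sigma\|_\HS\le(s+s^2\epsilon_n(k))^{1/2}$, and $s\to\infty$ gives \eqref{eq:bessel}.

(a) Apply \eqref{eq:bessel} with $w=\prod_{0\le l<q}\phi_{k_l}(x_{-l})$, $k=k_q$, and the sites $i\le-q$. By Lemma \ref{lem:pair} and induction on $q$, assertion (a) holds for all products $\prod_{0\le l\le q}\phi_{k_l}(x_{-l})$. Their linear span is dense in $C(S^{\Z_-})$.

(b) By (S2) and Lemma \ref{lem:comparison}, $A_{t,z}$ has a density bounded by $e^{2\|a\|}$ with respect to the marginal of $\nu$ on the test sites. Let $w$ be this density multiplied by $e^{-2\|a\|}$. Then
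\[
 \chi_i=e^{-2\|a\|}\bigl(A_{t,z}(\phi_k(x_i))-\nu(\phi_k(x_i))\bigr),\qquad i>n,
\]
and these variables are identically distributed by (S1). By \eqref{eq:bessel}, they tend to zero in probability. The sum $\sum_k|\mu(\phi_k)-\mu'(\phi_k)|$ metrizes $S_{j+1}$, so each coordinate of $\bmu_A$ is asymptotically close to the same coordinate of $\bmu_G$. Uniform continuity of $g$ finishes the proof for $A$, and $B$ is treated identically.
\end{proof}

\subsection{The new system}

\begin{proof}[Proof of Proposition \ref{prop:step}]
Given the system and $t$, define, for $Q=G,A,B$,
\begin{equation}\label{eq:new}
 Q_n(g)=\frac1{u_G(0,0)}\int g(\bmu_Q)\,u_Q(t,z)\,\gamma_t(dz)
 =\int g(\bmu_Q)\,\frac{u_Q(t,z)}{u_G(t,z)}\,p_{G,t}(dz).
\end{equation}
Then $G_n$ is a probability measure on $S_{j+1}^\Z$, and $A_n,B_n$ are finite measures on $S_{j+1}^\N$. We verify the hypotheses of Lemma \ref{lem:limit} at depth $j+1$.

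\emph{Symmetry and masses.}
The measure $G_n$ is a function of $(G,t)$, and the construction commutes with permutations of the free sites. This gives (S1). Since $|A_n|=u_A(0,0)/u_G(0,0)$, and similarly for $B_n$, the bounds \eqref{eq:mass} follow from \eqref{eq:comparison} at $(t,z)=(0,0)$.

\emph{Balance and value.}
The measure $\bar A_n$ is the image of $p_{A,t}$ under $z\mapsto\bmu_A$. It is thus a function of $(\bar A,t)$, and $\bar B_n$ is the same function of $(\bar B,t)$. Since $t$ is independent of the system, $\bar A_n$ and $\bar B_n$ have the same law. Next, $u_A=|A|^\kappa u_{\bar A}$ and $u_B=|B|^\kappa u_{\bar B}$, so
\[
 \log\frac{|A_n|}{|B_n|}=\kappa\log\frac{|A|}{|B|}+\log u_{\bar A}(0,0)-\log u_{\bar B}(0,0).
\]
For a probability measure $Q$, Jensen's inequality gives $0\le\log u_Q(0,0)\le\kappa\tau n/2$. The last two terms are therefore integrable, and their expectations cancel by (S3). Hence $\kappa^{-j-1}\E\log(|A_n|/|B_n|)$ equals the value of the original system for every $n$.

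\emph{The bounds \textup{(S2)}.}
Put $\psi^\pm=\kappa^ja_j^\pm$, and fix a continuous $g\ge0$ on $S_{j+1}^\N$. By \eqref{eq:comparison} and \eqref{eq:new},
\begin{equation}\label{eq:sandwich}
 \int g(\bmu_A)\,\nu(e^{\kappa\psi^-})\,p_{G,t}(dz)\le A_n(g)\le\int g(\bmu_A)\,\nu(e^{\psi^+})^\kappa\,p_{G,t}(dz).
\end{equation}
We replace $g(\bmu_A)$ by $g(\bmu_G)$ using Lemma \ref{lem:decoupling}(b). We replace $\nu$ by $\bmu_G^\otimes$ using Lemma \ref{lem:decoupling}(a), which applies conditionally on $a$ because $a$ is independent of $(G,t,z)$. The resulting errors in the integrands tend to zero in probability and are bounded by $2\|g\|e^{\|a\|}$. After division by $e^{\|a\|}$ they tend to zero in $L^1$, so their integrals in $z$ tend to zero in probability. Finally, the definition \eqref{eq:recursions} says that
\[
 \bmu_G^\otimes(e^{\kappa\psi^-})=\exp\bigl(\kappa^{j+1}a_{j+1}^-(\bmu_G)\bigr),\qquad
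 \bmu_G^\otimes(e^{\psi^+})^\kappa=\exp\bigl(\kappa^{j+1}a_{j+1}^+(\bmu_G)\bigr).
\]
Thus \eqref{eq:sandwich} becomes
\[
 G_n\bigl(ge^{\kappa^{j+1}a_{j+1}^-}\bigr)-o(1)\le A_n(g)\le G_n\bigl(ge^{\kappa^{j+1}a_{j+1}^+}\bigr)+o(1),
\]
with errors tending to zero in probability. The same argument applies to $B_n$ and $b$. Lemma \ref{lem:limit} now provides the required system.
\end{proof}

\section{Proof of the M\'ezard--Parisi lower bound}\label{sec:end}

\begin{proof}[Proof of Theorem \ref{thm:MP}]
Fix $r\ge1$ and put $\zeta=\kappa^r$. For any probability measure $\mu$ and any function with $\|f\|\le D$, Jensen's inequality and Hoeffding's lemma give
\begin{equation}\label{eq:hoeffding}
 0\le\frac1\zeta\log\mu(e^{\zeta f})-\mu(f)\le\omega_\zeta(D):=\min\{2D,\zeta D^2/2\}.
\end{equation}
By Propositions \ref{prop:start} and \ref{prop:step}, there is a balanced system of depth $r$ with value $F_*$. Use (S2) with $g=1$, followed by \eqref{eq:hoeffding} and Lemma \ref{lem:recursions}(a):
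\begin{align*}
 F_*&\ge\frac1\zeta\E\log G\bigl(e^{\zeta a_r^-}\bigr)-\frac1\zeta\E\log G\bigl(e^{\zeta b_r^+}\bigr)\\
 &\ge\E G(a_r^+)-\E G(b_r^+)-2(1-\kappa)\E\|a\|-\E\omega_\zeta(\|b\|).
\end{align*}
The measure $\E G$ on $S_r^\Z$ is exchangeable. By de Finetti's theorem, it equals $\int\pi^{\otimes\Z}\Lambda(d\pi)$ for some probability measure $\Lambda$ on $S_{r+1}$. Since $G$ is independent of $(a,b)$, another use of \eqref{eq:hoeffding} gives
\begin{align*}
 \E G(a_r^+)-\E G(b_r^+)&=\int\E\,\pi^{\otimes\Z}(a_r^+-b_r^+)\,\Lambda(d\pi)\\
 &\ge\int\bigl(\E a_{r+1}^+(\pi,\pi,\ldots)-\E b_{r+1}^+(\pi,\pi,\ldots)\bigr)\Lambda(d\pi)-\E\omega_\zeta(\|a\|).
\end{align*}
By Lemma \ref{lem:recursions}(b), the last integrand is the functional of a trial of depth $r$. Therefore
\begin{equation}\label{eq:final}
 F_*\ge\inf_{\bzeta,h}\cP(r,\bzeta,h)-2(1-\kappa)\E\|a\|-\E\omega_{\kappa^r}(\|a\|)-\E\omega_{\kappa^r}(\|b\|).
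\end{equation}
The last two terms vanish as $r\to\infty$, by dominated convergence. Letting $\kappa\uparrow1$ afterwards proves \eqref{eq:lower}. Together with \eqref{eq:upper}, this proves \eqref{eq:formula}.
\end{proof}

\begin{remark}
If $\E\|\theta\|^2<\infty$ and $r\ge2$, the choice $\kappa=r^{-1/r}$ makes the total error in \eqref{eq:final} at most $Cr^{-1}\log r$, where $C$ depends only on $K$, $\lambda$ and the clause law. For the models in \eqref{eq:formula}, the infimum over trials of depth $r$ is thus within $Cr^{-1}\log r$ of the limiting free energy.
\end{remark}

\appendix
\section{The interpolation bound}\label{app:upper}

For completeness, we recall the proof of \eqref{eq:upper} from \cite{FL,PT,Talagrand}. Fix $N$ and a trial. For $s\in[0,1]$, let $H^s(\sigma,\alpha)$ be the sum of three independent Poisson families of clauses, of the forms
\[
 \theta(\sigma_{i_1},\ldots,\sigma_{i_K}),\qquad
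 \theta(m_\alpha^1,\ldots,m_\alpha^{K-1},\sigma_i),\qquad
 \theta(m_\alpha^1,\ldots,m_\alpha^K),
\]
with mean sizes $s\lambda N$, $(1-s)\lambda KN$ and $s\lambda(K-1)N$. Every argument uses its own uniform index or its own copy of the array $(m_\alpha)$. Put
\[
 \varphi(s)=\frac1N\E\log\sum_{\sigma,\alpha}V_\alpha e^{H^s(\sigma,\alpha)}.
\]
The recursion \eqref{eq:RPC} is additive over terms that use disjoint sets of arrays. Hence $\varphi(0)$ is the first expectation in \eqref{eq:functional}, and $\varphi(1)$ is $F_N$ plus the second. It suffices to show that $\varphi'\le0$.

Both clauses in \eqref{eq:examples} can be written as $e^{\theta(x)}=w(1-y\prod_{l\le K}f_l(x_l))$, where the $f_l$ are i.i.d.\ affine functions bounded by one on $[-1,1]$ and independent of $y$. For the $K$-spin model, take $w=\cosh\beta J$, $y=-\tanh\beta J$ and $f_l(x)=x$. For $K$-sat, take $w=1$, $y=1-e^{-\beta}$ and $f_l(x)=(1+J_lx)/2$. In both cases $\E y^n\ge0$ for all $n$, and $\sum_n\E|y|^n/n<\infty$.

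Let $\langle\cdot\rangle$ average over independent samples $(\sigma^\ell,\alpha^\ell)$ from the Gibbs measure proportional to $V_\alpha e^{H^s}$. Differentiating the Poisson means expresses $\varphi'/\lambda$ as the combination of the quantities $\E\log\langle e^\theta\rangle$ for one new clause of each form, with coefficients $1$, $-K$ and $K-1$. The terms $\E\log w$ cancel. Expanding the logarithms gives
\[
 \varphi'(s)=-\lambda\sum_{n\ge1}\frac{\E y^n}n\,\E\bigl\langle P_n^K-KP_nQ_n^{K-1}+(K-1)Q_n^K\bigr\rangle,
\]
where
\[
 P_n=\E'\prod_{\ell\le n}f_1(\sigma_i^\ell),\qquad Q_n=\E'\prod_{\ell\le n}f_1(m_{\alpha^\ell}),
\]
and $\E'$ averages over $f_1$, the new index $i$ and the new array $m$. The expression in brackets is nonnegative by convexity of $x\mapsto x^K$, on $\R$ when $K$ is even and on $[0,\infty)$ for $K$-sat, where $P_n,Q_n\ge0$. This proves \eqref{eq:upper}.

\begin{thebibliography}{99}
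\addcontentsline{toc}{section}{References}

\bibitem{AC} M. Aizenman and P. Contucci. On the stability of the quenched state in mean-field spin-glass models. \emph{J. Statist. Phys.} \textbf{92} (1998), 765--783.

\bibitem{ASS} M. Aizenman, R. Sims and S. L. Starr. Extended variational principle for the Sherrington-Kirkpatrick spin-glass model. \emph{Phys. Rev. B} \textbf{68} (2003), 214403.

\bibitem{AL} P. M. Aronow and P. Lopatto. Quantitative Parisi formulas and fluctuations in the Sherrington-Kirkpatrick model. arXiv:2609.09103 (2026).

\bibitem{AuC} A. Auffinger and W.-K. Chen. The Parisi formula has a unique minimizer. \emph{Comm. Math. Phys.} \textbf{335} (2015), 1429--1444.

\bibitem{CCM} F. Camilli, P. Contucci and E. Mingione. Interpolation is all you need: mean-field spin-glasses beyond convexity. arXiv:2612.24240 (2026).

\bibitem{CP} A. Coja-Oghlan and W. Perkins. Spin systems on Bethe lattices. \emph{Comm. Math. Phys.} \textbf{372} (2019), 441--523.

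\bibitem{EM} A. El Alaoui and A. Montanari. An information-theoretic view of stochastic localization. \emph{IEEE Trans. Inform. Theory} \textbf{68} (2022), 7423--7426.

\bibitem{Eldan} R. Eldan. Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. \emph{Probab. Theory Relat. Fields} \textbf{176} (2020), 737--755.

\bibitem{FL} S. Franz and M. Leone. Replica bounds for optimization problems and diluted spin systems. \emph{J. Statist. Phys.} \textbf{111} (2003), 535--564.

\bibitem{Guerra} F. Guerra. Broken replica symmetry bounds in the mean field spin glass model. \emph{Comm. Math. Phys.} \textbf{233} (2003), 1--12.

\bibitem{Kallenberg} O. Kallenberg. \emph{Foundations of Modern Probability}, 2nd ed. Springer, New York (2002).

\bibitem{MP} M. M\'ezard and G. Parisi. The Bethe lattice spin glass revisited. \emph{Eur. Phys. J. B} \textbf{20} (2001), 217--233.

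\bibitem{Montanari} A. Montanari. Estimating random variables from random sparse observations. \emph{Eur. Trans. Telecommun.} \textbf{19} (2008), 385--403.

\bibitem{OAI} OpenAI. The M\'ezard--Parisi formula for diluted spin glasses. Preprint, \url{https://github.com/openai/math} (2026).

\bibitem{Spins} D. Panchenko. Spin glass models from the point of view of spin distributions. \emph{Ann. Probab.} \textbf{41} (2013), 1315--1361.

\bibitem{Ultra} D. Panchenko. The Parisi ultrametricity conjecture. \emph{Ann. of Math.} \textbf{177} (2013), 383--393.

\bibitem{SKbook} D. Panchenko. \emph{The Sherrington-Kirkpatrick Model}. Springer, New York (2013).

\bibitem{finiteRSB} D. Panchenko. Structure of finite-RSB asymptotic Gibbs measures in the diluted spin glass models. \emph{J. Statist. Phys.} \textbf{162} (2016), 1--42.

\bibitem{PanMP} D. Panchenko. The M\'ezard--Parisi formula. arXiv:2610.39545 (2026).

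\bibitem{PanNote} D. Panchenko. Ghirlanda--Guerra identities and cavity equations for diluted spin glass models. arXiv:2610.39542 (2026).

\bibitem{Potts} D. Panchenko. The M\'ezard--Parisi formula for diluted Potts models. arXiv:2611.20345 (2026).

\bibitem{PanFdS} D. Panchenko. The M\'ezard--Parisi ansatz via the Franz--De Sanctis identities. arXiv:2612.20232 (2026).

\bibitem{PT} D. Panchenko and M. Talagrand. Bounds for diluted mean-fields spin glass models. \emph{Probab. Theory Relat. Fields} \textbf{130} (2004), 319--336.

\bibitem{Talagrand} M. Talagrand. \emph{Mean Field Models for Spin Glasses}, Vol. I. Springer (2011).

\end{thebibliography}
\end{document}
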